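# Regret $\widetilde{\mathcal O}(T^{56/81})$ for Bi-Dimensional CDF Objectives, Even Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online maximization of $g(x)\cdot\mathbb I(X_t\le x)$ over $[0,1]^2$, where $g$ is known and Lipschitz and the learner sees only the bit $\mathbb I(X_t\le x_t)$. Castiglioni, Lunghi and Marchesi proved regret $\widetilde{\mathcal O}(T^{7/10})$ for i.i.d. $X_t$ and asked whether this rate is tight. The rate $T^{2/3}$ has since been reached for the affine $g$ of bilateral trade. We show that $7/10$ is not tight for the full Lipschitz class either: a polynomial-time algorithm has regret $\widetilde{\mathcal O}(T^{56/81})$, where $56/81<0.6914$. The bound holds with high probability, even when an adaptive adversary chooses the $X_t$.

## 1 Introduction

Let $g:[0,1]^2\to[-1,1]$ be a known Lipschitz function. In each of $T$ rounds a learner picks $x_t\in[0,1]^2$, is told whether a hidden point $X_t$ satisfies $X_t\le x_t$ in both coordinates, and earns $g(x_t)$ if it does. When the $X_t$ are i.i.d. with cumulative distribution function (CDF) $F$, the mean reward is
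$$r(x)=g(x)\,F(x).$$
The learner competes with the best fixed point. This models posting prices to two agents: $F$ is the probability that both accept, and $g$ is the value of the deal.

Treating the points of a grid as unrelated arms gives regret $\widetilde{\mathcal O}(T^{3/4})$, and one-dimensional pricing gives the lower bound $\Omega(T^{2/3})$ [KL03]. Castiglioni, Lunghi and Marchesi [CLM26a] improved the upper bound to $\widetilde{\mathcal O}(T^{7/10})$ for i.i.d. samples. Two later papers reach $\widetilde{\mathcal O}(T^{2/3})$ for the particular function $g(x)=1-x_1-x_2$, with i.i.d. samples [CLM26c] and against an oblivious adversary [BDFL26]. For general Lipschitz $g$, we know of no published improvement on $T^{7/10}$ in the i.i.d. case or on $T^{3/4}$ in the adversarial case.

> Can the exponent $7/10$ be lowered for every Lipschitz $g$, and is the i.i.d. assumption needed?

### 1.1 Main Contributions

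We lower the exponent and remove the assumption.

**Theorem** (Informal version of Theorem 3.1). *For every Lipschitz $g$, a polynomial-time algorithm has regret $\widetilde{\mathcal O}(T^{56/81})$ with high probability against an adaptive adversary.*

**Corollary** (Informal version of Corollary 3.2). *The same bound holds in bilateral trade with one-bit feedback when the intermediary's payoff from a trade is any known Lipschitz function of the two prices.*

We do not determine the minimax exponent. A gap to the lower bound of [KL03] remains, and we do not claim that $56/81$ is optimal.

### 1.2 Challenges and Techniques

**Why the Affine Case Does Not Extend.** The argument of [BDFL26] queries only near-optimal points. It uses the fact that the mixed second differences of the expected profit are dominated by a measure of bounded mass. A Lipschitz $g$ can have mixed differences of order $h$ on each of $h^{-2}$ squares of side $h$, so this fails. We therefore treat the near-optimal set $S$ as arbitrary, and charge each query for its distance from $S$.

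**Checking in Place of Learning.** By a minimax argument, it suffices to check cheaply that the unknown CDF agrees on $S$ with a known reference CDF. This is a deterministic geometric problem.

**Tests That Are Allowed to Fail.** Rounding the points of $S$ to a mesh $w$ is safe if certain thin strips have their reference probability. Verifying all these strips is too expensive. We sample them at a rate proportional to $1/w$. This bounds the number of incorrect strips without locating them.

**Alternating Between Rows and Columns.** The CDF difference between two points is a vertical strip plus a horizontal strip. If few horizontal strips are incorrect, then among many pairs that share a vertical strip, some pair has a correct horizontal strip and so verifies the vertical one. Hence even fewer vertical strips are incorrect. We exchange the axes and repeat until none is left. This lets us merge nearby abscissae, and nearby ordinates, into *classes*.

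**Inference From Short Cycles.** The points of $S$ are now the edges of a graph on the classes. A four-cycle bounds one CDF value in terms of three others. Longer cycles are more plentiful, but they help only if no unexpected mass lies inside them. We exclude such mass by covering the relevant region with more strips than can be incorrect.

### 1.3 Related Works

**CDF Learning and Pricing.** Uniform estimation of a CDF on a grid takes $\widetilde{\mathcal O}(\epsilon^{-3})$ one-bit queries in any fixed dimension [CLM26b]. We take dyadic decompositions and the monotonicity of strip probabilities from that paper. From [CLM26a] we take the idea of measuring CDF differences at mildly suboptimal points. Rates for finitely supported distributions appear in [BCLM26].

**Bilateral Trade.** The regret analysis of bilateral trade began with gain from trade [CCCFL21]. For profit, [BDFL26] is closest to our method. It also partitions strips according to a reference distribution, and it also passes from local estimation to adversarial regret through a one-round game.

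**General Tools.** Our algorithm is a form of exploration by optimization [LS20, LG21], in the high-probability version of [FRSS22], with posterior updates as in [XZ23]. Lemma 7.1 is a bound on the decision-estimation coefficient of [FKQR21]. Lemma 6.2 is the inference-dimension argument of [KLMZ17]. Extremal problems for rectilinear cycles in $0$–$1$ matrices are studied in [PT06]. The new ingredients here are Proposition 5.1 and Lemma 6.1.

## 2 Preliminaries

The function $g:[0,1]^2\to[-1,1]$ is $1$-Lipschitz in the $\ell_1$-norm. In round $t$ the environment chooses $X_t\in[0,1]^2$, possibly at random and as a function of the past. The learner then draws $x_t$ without seeing $X_t$. It observes $\mathbb I(X_t\le x_t)$ and earns $r_t(x_t)$, where $r_t(x)=g(x)\mathbb I(X_t\le x)$. The realized regret is
$$\mathrm{Reg}_T=\sup_{x\in[0,1]^2}\sum_{t=1}^T r_t(x)-\sum_{t=1}^T r_t(x_t).$$
The regret $R_T$ of [CLM26a] is at most $\mathbb E[\mathrm{Reg}_T]$.

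### 2.1 Fixed-Price Mechanisms in Bilateral Trade

An intermediary offers $p_t$ to a seller of value $s_t$ and asks $q_t$ from a buyer of value $b_t$. Trade occurs if $s_t\le p_t$ and $b_t\ge q_t$, and then pays $f(p_t,q_t)$. As in [CLM26a], this is the case $X_t=(s_t,1-b_t)$, $x_t=(p_t,1-q_t)$, with $g(x)=f(x_1,1-x_2)$.

### 2.2 Grids and Reference Distributions

The learner plays on $\mathcal G=\{0,1/T,\dots,1\}^2$, which has $N=(T+1)^2$ points. Round a comparator $x$ up to $\mathcal G$ if $g(x)\ge0$, and down otherwise. This lowers each $r_t(x)$ by at most $2/T$, so the restriction costs at most $2$ in total. Rounding $X_t$ up to $\mathcal G$ changes no reward or feedback on $\mathcal G$, so we assume $X_t\in\mathcal G$.

We write $\bar\mu$ for a *reference* distribution on $\mathcal G$ and $\mu$ for any other distribution on $\mathcal G$. Their CDFs are $\bar F$ and $F$, and
$$\phi=F-\bar F .$$
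Let $\tau_i(s)=\big(s+\bar\mu\{x:x_i\le s\}\big)/3$. This map is strictly increasing, with values in $[0,1)$. Put $\rho(x,y)=\max_i|\tau_i(x_i)-\tau_i(y_i)|$. Then
$$\|x-y\|_1+|\bar F(x)-\bar F(y)|\le 6\rho(x,y).\tag{1}$$

### 2.3 Basics on Graphs

We use two standard facts.

* **(G1)** A simple bipartite graph with no four-cycle and at most $k$ vertices on each side has at most $2k^{3/2}$ edges [KST54].
* **(G2)** A loopless multigraph with $k$ vertices and at least $2k$ edges has a cycle of length at most $2\log_2k+2$. (Pass to a subgraph of minimum degree $3$ and grow a breadth-first tree.)

## 3 Main Results and Proof Plan

**Theorem 3.1.** *There is an algorithm, running in time polynomial in $T$ given the values of $g$ on $\mathcal G$, with the following guarantee. For every environment and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T=\widetilde{\mathcal O}\big(T^{56/81}\log(2/\delta)\big).$$
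*In particular $R_T=\widetilde{\mathcal O}(T^{56/81})$.*

**Corollary 3.2.** *The same bounds hold in repeated bilateral trade for every known $1$-Lipschitz payoff $f:[0,1]^2\to[-1,1]$.*

The proof rests on a statement that involves neither $g$ nor time. For weights $n:\mathcal G\to[0,\infty)$, write $\|\phi\|_n^2=\sum_xn(x)\phi(x)^2$.

**Definition 3.3.** Fix $\bar\mu$ and a nonempty $S\subseteq\mathcal G$. Weights $n$ form an *$\eta$-certificate* for $S$ if every distribution $\mu$ with $\|\phi\|_n\le1$ has $|\phi|\le\eta$ on $S$. Their cost is
$$\mathrm{cost}_\eta(n)=\sum_xn(x)\big(\eta+\rho(x,S)\big).$$

One may think of $n(x)$ as a number of queries and of the cost as their regret.

**Theorem 3.4.** *For every $\bar\mu$, every nonempty $S\subseteq\mathcal G$ and every $\eta\in(0,1]$, there is an $\eta$-certificate for $S$ of cost at most $C\eta^{-56/25}\log_2^C(2/\eta)$, where $C$ is an absolute constant.*

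**Step 1 — Rounding.** Section 4 places small weights near $S$. They make rounding safe outside a few rows and columns.

**Step 2 — Relative Learning.** Section 5 removes these exceptions and builds the classes.

**Step 3 — Inference.** Section 6 shows that a small subset of $S$ controls all of $S$, and proves Theorem 3.4.

**Step 4 — Regret.** Sections 7 and 8 turn certificates into an algorithm.

## 4 Rounding Through Low-Weight Tests

In Sections 4–6 we fix $\bar\mu$ and replace each coordinate by its image under $\tau_i$. Thus $\mathcal G=A_1\times A_2\subset[0,1)^2$, and $\rho$ is the $\ell_\infty$-distance. For a power of two $D\ge2$, set
$$\theta=D^{-25},\quad\sigma=D^{-19},\quad\alpha=D^{-17},\quad\beta=D^{-14},\quad M_0=D^{31},\quad\ell=\log_2(1/\theta).$$
We write $X\lesssim Y$ if $X\le\ell^cY$ for an absolute constant $c$, and $X\approx Y$ if $|X-Y|\lesssim\theta$. All interval lengths are powers of two. A *$w$-interval* is a dyadic interval $[iw,(i+1)w)\subseteq[0,1)$.

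Until the proof of Theorem 3.4 we assume that
$$S\subseteq B_1\times B_2,\quad\text{where }B_i\subseteq A_i\text{ has at most one element in each }\theta\text{-interval}.\tag{2}$$
For $a\in B_i$, let $[a]_w$ be the least element of $B_i$ in the $w$-interval containing $a$. In particular $[a]_\theta=a$.

Define the vertical and horizontal *strip errors*
$$U(a,a';y)=\phi(a',y)-\phi(a,y),\qquad V(b,b';x)=\phi(x,b')-\phi(x,b).$$
Every definition and lemma below has a mirror version with the axes exchanged, and we use both.

The *windows* of a dyadic interval $I$ are the nonempty level sets of $y\mapsto\lfloor\bar\mu(I\times[0,y])/\theta\rfloor$ on $B_2$. For each $w\ge\theta$, the $w$-intervals have at most $1/w+1/\theta\le2/\theta$ windows in total.

**Lemma 4.1.** *Let $a,a'\in B_1\cap I$. Let $y^-\le y\le y^+$ be in $B_2$, with $y^-$ and $y^+$ in the same window of $I$. Then*
$$|U(a,a';y)|\le\max\{|U(a,a';y^-)|,|U(a,a';y^+)|\}+\theta .$$

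*Proof.* Assume $a\le a'$. Since $\mu\ge0$,
$$U(a,a';y^+)-U(a,a';y)=(\mu-\bar\mu)\big((a,a']\times(y,y^+]\big)\ge-\theta .$$
Likewise $U(a,a';y)-U(a,a';y^-)\ge-\theta$. ∎

There is one *vertical test* for each scale $w\in\{2\theta,4\theta,\dots,1\}$, each $w$-interval $I$, and each window $W$ of $I$ such that $S$ meets $I\times W$. Let $y^-$ and $y^+$ be the least and greatest ordinates in $S\cap(I\times W)$. The *test points* are the at most four points $([a]_{w/2},y^\pm)$ with $a\in B_1\cap I$. The test *passes* if $|\phi|\le\theta$ at all of them.

Each vertical or horizontal test of scale $w$ adds weight $\sigma/(w\theta^2)$ to each of its points. Call the total $n_{\rm test}$.

A *column* is a set $I\times[0,1)$ with $I$ dyadic. For $w\le|I|$, it is *$w$-smooth* if every vertical test of scale at most $w$ whose interval lies in $I$ passes. *Rows* are the mirror notion.

**Lemma 4.2.** *There are at most $16\ell/\theta$ test points, and $\mathrm{cost}_\theta(n_{\rm test})\le32\ell D^{56}$. If $\|\phi\|_{n_{\rm test}}\le1$ and $w\le u$, then fewer than $2w/\sigma$ columns of width $u$ fail to be $w$-smooth. If moreover $w\le\sigma$, all of them are $w$-smooth.*

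*Proof.* Each of the $\ell$ scales has at most $16/\theta$ test points, counted with multiplicity. At scale $w$ they are within $w$ of $S$, so they cost at most $(16/\theta)\cdot\sigma/(w\theta^2)\cdot2w=32D^{56}$.

A failed test of scale $w$ contributes more than $\sigma/w$ to $\|\phi\|^2_{n_{\rm test}}$. So fewer than $w/\sigma$ tests of that scale fail, and none if $w\le\sigma$. Sum over the scales up to $w$. ∎

**Lemma 4.3.** *Let $(a,b)\in S$ lie in a $w$-smooth column $I\times[0,1)$. Then*
$$|\phi(a,y)-\phi([a]_w,y)|\le3\ell\theta$$
*for $y=b$. If $J\ni b$ is an interval and $I\times J$ contains no test point, the bound holds for all $y\in B_2\cap J$.*

*Proof.* For a scale $v\le w$, take the test given by the $v$-interval containing $a$ and its window containing $b$. Its ordinates satisfy $y^-\le b\le y^+$. In the second case $y^\pm\notin J$, so $y^-\le y\le y^+$ in both cases. The test passes, and $[a]_v$ and $[a]_{v/2}$ are both among its abscissae. Lemma 4.1 gives $|U([a]_v,[a]_{v/2};y)|\le3\theta$. Sum over $v$. ∎

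## 5 Relative Learning by Alternating Between Rows and Columns

### 5.1 From Few Incorrect Strips to None

A *$u\times v$ cell* is the product of a $u$-interval and a $v$-interval. A *link* is an ordered pair $((a,b),(a',b'))$ of points of $S$ in one cell.

**Proposition 5.1.** *Let $2\theta\le u\le v\le1$, and let $E$ contain at most one link from each $u\times v$ cell. There is a set $E^*\subseteq E$ of* witnesses, *independent of $\mu$, with*
$$|E^*|\lesssim\frac1\theta\left(1+\frac{(u^2v)^{2/3}}{\sigma^2}\right)$$
*and the following property. Suppose that $\|\phi\|_{n_{\rm test}}\le1$ and that $|\phi|\le\theta$ at both points of every witness. Then every link of $E\setminus E^*$, with cell $I\times J$, satisfies $U(a,a';y)\approx0$ for all $y\in B_2\cap J$.*

*Proof.* First move into $E^*$ the at most $16\ell/\theta$ links whose cell contains a test point. Call the rest $E_u$. The column and row of a link are those of its cell. By Lemma 4.3, a link of $E_u$ with a $w$-smooth column satisfies
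$$|U(a,a';y)-U([a]_w,[a']_w;y)|\le6\ell\theta\qquad(y\in B_2\cap J).\tag{3}$$
The mirror bound holds for $V$. Since $[a]_u=[a']_u$, Lemma 4.2 and (3) finish the proof when $u\le\sigma$. So let $u>\sigma$, and let $\kappa$ be the power of two with $\kappa\le(v/u)^{2/3}<2\kappa$.

**Choice of the Witnesses.** For $w=u/2,u/4,\dots,\sigma$, perform two steps.

1. The *horizontal type* of a link consists of $[b]_{\kappa w}$, $[b']_{\kappa w}$, and the window of $J$ containing $a'$. From each type in $E_{2w}$, move the $4w/\sigma$ leftmost and the $4w/\sigma$ rightmost links into $E^*$. Call the rest $E'_w$.
2. The *vertical type* of a link consists of $[a]_w$, $[a']_w$, and the window of $I$ containing $b$. From each type in $E'_w$, move the $2\kappa w/\sigma$ lowest and the $2\kappa w/\sigma$ highest links into $E^*$. Call the rest $E_w$.

If a type has too few links, move them all. Links of one horizontal type share a row, so they lie in distinct columns. Likewise, links of one vertical type lie in distinct rows.

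There are at most $(2/\theta)(v/\kappa w)^2$ horizontal types and $(2/\theta)(u/w)^2$ vertical types. So the number of links moved is at most
$$\sum_{w\ge\sigma}\frac{16v^2/\kappa^2+8\kappa u^2}{\theta\sigma w}=\mathcal O\left(\frac{(u^2v)^{2/3}}{\theta\sigma^2}\right).$$

**Approximation Guarantees.** Every witness satisfies
$$|U(a,a';b)+V(b,b';a')|=|\phi(a',b')-\phi(a,b)|\le2\theta.\tag{4}$$
Put $\gamma_u=6\ell\theta$ and $\gamma_w=\gamma_{2w}+30\ell\theta$. We prove two claims by downward induction on $w$.

* **(H$_w$)** A link of $E'_w$ with a $\kappa w$-smooth row has $|V(b,b';a')|\le\gamma_{2w}+15\ell\theta$.
* **(V$_w$)** A link of $E_w$ with a $w$-smooth column has $|U(a,a';y)|\le\gamma_w$ for all $y\in B_2\cap J$.

The base case (V$_u$) is (3).

Assume (V$_{2w}$), and let $e\in E'_w$ have a $\kappa w$-smooth row. Step 1 chose $4w/\sigma$ witnesses of its type to its right, in distinct columns. By Lemma 4.2, one of them has a $2w$-smooth column. By (V$_{2w}$) and (4), that witness has $|V|\le\gamma_{2w}+2\theta$ at its own abscissa $a'$. By the mirror of (3), the rounded error $V([b]_{\kappa w},[b']_{\kappa w};\cdot)$ there has absolute value at most $\gamma_{2w}+2\theta+6\ell\theta$. The same holds for a witness to the left of $e$.

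The three links share this rounded strip and its window. Lemma 4.1 transfers the bound to $e$ at a loss of $\theta$, and undoing the rounding loses $6\ell\theta$. This proves (H$_w$).

Now let $e\in E_w$ have a $w$-smooth column. Step 2 chose $2\kappa w/\sigma$ witnesses of its type in distinct rows above $J$, and as many below $J$. On each side, one of them has a $\kappa w$-smooth row. By (H$_w$), (4) and (3), the rounded error $U([a]_w,[a']_w;\cdot)$ at their ordinates has absolute value at most $\gamma_{2w}+21\ell\theta+2\theta$. Every $y\in B_2\cap J$ lies between these two ordinates. Lemma 4.1 and (3) give (V$_w$).

Finally, $E\setminus E^*=E_\sigma$, every column is $\sigma$-smooth, and $\gamma_\sigma\lesssim\theta$. ∎

### 5.2 Merging Coordinates Into Classes

Start with the $D^{28}$ dyadic squares of side $\beta$. Repeatedly split into four any square whose side and $\bar\mu$-mass both exceed $\theta$. Call the final squares *tiles*. At most $1/\theta$ squares of each size are split, so there are $\lesssim D^{28}$ tiles. By (2), a tile containing two points of $S$ has $\bar\mu$-mass at most $\theta$.

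Fix a tile $I\times J$. A *$w$-block* of the tile is a set $I'\times J$, where $I'\subseteq I$ is a $w$-interval. Consider each block of width in $[2\theta,\alpha]$ whose left and right halves both meet $S$. Link a leftmost point of $S$ in one half to a leftmost point of $S$ in the other. Viewed as edges between abscissae, the links created by a block of width at most $\alpha$ and by its sub-blocks form a tree of depth at most $\ell$. This tree spans the abscissae of $S$ in the block.

Apply Proposition 5.1 to the links of each block width $u$ and tile side $v$. There are at most $\ell^2$ such families. Since $v\le\beta$ and $(\alpha^2\beta)^{2/3}/(\theta\sigma^2)=M_0$,
$$\#\{\text{witnesses from blocks of width at most }w\}\lesssim D^{25}+M_0(w/\alpha)^{4/3}\qquad(w\le\alpha).\tag{5}$$

Delete the witnesses from the trees. The remaining components are the *column classes* of the tile. The mirror construction gives its *row classes*. Each point of $S$ belongs to one column class and one row class of its tile. A block is *split* if its points of $S$ belong to more than one column class.

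Call $\mu$ *admissible* if $\|\phi\|_{n_{\rm test}}\le1$ and $|\phi|\le\theta$ at both points of every witness of both constructions.

**Lemma 5.2.** *The following statements and their mirrors hold.*

1. *If $\mu$ is admissible and $a,a'$ lie in one column class of a tile $I\times J$, then $\phi(a,y)\approx\phi(a',y)$ for all $y\in B_2\cap J$.*
2. *There are $\lesssim M_0$ column classes in total.*
3. *For $w\le\alpha$, the number of column classes that meet a split $w$-block is $\lesssim D^{25}+M_0(w/\alpha)^{4/3}$.*

*Proof.* For part 1, sum Proposition 5.1 along a path of at most $2\ell$ links. For part 2, each tile starts with at most $\beta/\alpha=D^3$ trees, and each witness adds one component. For part 3, the tree of a split block contains some number $k\ge1$ of witnesses, and the block then meets at most $k+1\le2k$ classes. Apply (5) in both cases. ∎

## 6 Infer Most Points From a Few

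### 6.1 Every Large Set Has a Redundant Point

Fix a sign $s\in\{-1,1\}$. Say that $Z\subseteq S$ *bounds* $q\in S$ if every admissible $\mu$ with $|\phi|\le\theta$ on $Z$ has $s\,\phi(q)\le\ell^{c_0}\theta$. Here $c_0$ is an absolute constant, large enough for the deductions in Steps 1, 3 and 5 below. Their errors do not depend on the parameter $\Lambda$.

**Lemma 6.1.** *Let $\Lambda=\ell^{c_1}$ for a large enough absolute integer $c_1$, and let $M=\Lambda M_0$. Every $Z\subseteq S$ with $|Z|=M$ contains a point $q$ that is bounded by $Z\setminus\{q\}$.*

*Proof.* Suppose that no such point exists. Factors hidden by $\lesssim$ are independent of $\Lambda$, and all choices below are independent of $\mu$.

**Step 1: No Four-Cycles.** Regard each point of $Z$ as an edge between its column class and its row class. By Lemma 5.2(1), parallel edges $q,q'$ would satisfy $\phi(q)\approx\phi(q')$, so one would bound the other. The graph is therefore simple.

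Suppose that it has a four-cycle. The cycle lies in one tile. Pick abscissae $a_1<a_2$ and ordinates $b_1<b_2$ from its four classes, and label its points so that $\phi(q_{ij})\approx\phi(a_i,b_j)$. Then
$$\phi(a_1,b_1)+\phi(a_2,b_2)-\phi(a_1,b_2)-\phi(a_2,b_1)=(\mu-\bar\mu)\big((a_1,a_2]\times(b_1,b_2]\big)\ge-\theta .$$
So the other three points bound $q_{12}$ if $s=1$, and $q_{11}$ if $s=-1$. Hence there is no four-cycle.

**Step 2: Many Horizontal Pairs.** All degrees are at most $1/\theta$. Exchanging the axes if necessary, we find a power of two $d$ and a set $Z_1\subseteq Z$ of at least $M/(4\ell)$ points with the following property: each point's column class has degree in $[d,2d)$, and its row class has degree at least $d$.

A tile with $j$ points of $Z$ has at most $j/d$ classes of degree at least $d$ on each side. By (G1), it has at most $2(j/d)^{3/2}$ points of $Z_1$. This is at most $j/(8\ell)$ when $j\le d^3/(16\ell)^2$. Discard all tiles with $j\le d^3/(16\ell)^2$. This leaves $Z_2\subseteq Z_1$ with $|Z_2|\ge M/(8\ell)$. The number $h$ of remaining tiles satisfies
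$$h\lesssim\min\{D^{28},M/d^3\}\le(D^{28})^{2/3}(M/d^3)^{1/3}=\Lambda^{1/3}D^{29}/d.\tag{6}$$

Let $\lambda_0$ be the least power of two that is at least $\min\{\beta,32\ell\beta/d\}$. Partition $Z_2$ by row class and by the $\lambda_0$-interval containing the abscissa. If $\lambda_0=\beta$, there are $\lesssim M_0$ parts. Otherwise there are at most $(M/d)(\beta/\lambda_0)\le M/(32\ell)$ parts. Pair up points within each part. For large $\Lambda$ this gives at least $M/(32\ell)$ disjoint pairs.

The two points of a pair lie in different column classes, by Step 1. Write them as $q=(a,b)$ and $q'=(a',b')$ with $a<a'$. The *span* of the pair is the smallest dyadic interval containing $a$ and $a'$. Keep at least $M/(32\ell^2)$ pairs whose spans have one common length $\lambda$. Then
$$\lambda\le\min\{\beta,64\ell\beta/d\}.\tag{7}$$

**Step 3: Types.** Put $w=\max\{\lambda/D^3,\min\{\lambda,\sigma\}\}$. The *type* of a pair consists of $[a]_w$, $[a']_w$, and the window of its span containing $b$. There are at most $(2/\theta)D^6=2M_0$ types.

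Given $\mu$, call a pair *smooth* if the columns of width $w$ containing $q$ and $q'$ are $w$-smooth. This depends only on the type. For admissible $\mu$, a smooth pair satisfies
$$U([a]_w,[a']_w;b)\approx\phi(q')-\phi(q).\tag{8}$$
Indeed, Lemma 4.3 gives $\phi([a]_w,b)\approx\phi(q)$ and $\phi([a']_w,b')\approx\phi(q')$. The common row class gives $\phi([a']_w,b')\approx\phi([a']_w,b)$.

If $w\le\sigma$, all pairs are smooth. Some type has three pairs, and by (8) and Lemma 4.1 each point of the middle pair is bounded by the other five points. This is a contradiction, so $w=\lambda/D^3>\sigma$. Together with (7), this gives
$$w\le\alpha,\qquad dw\lesssim\alpha,\qquad d\lesssim\alpha/\sigma=D^2.\tag{9}$$

**Step 4: Excluding Unexpected Mass.** We remove pairs in three rounds.

*(a)* Remove every pair with a point in a split $w$-block. By Lemma 5.2(3) and (9), the number removed is
$$\lesssim d\big(D^{25}+M_0(w/\alpha)^{4/3}\big)\lesssim M_0 .$$
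Each $w$-block now contains fewer than $2d$ points of the remaining pairs. Also, two remaining pairs of one type lie in different tiles. Otherwise they would join the same two column classes, giving parallel edges or a four-cycle. Since their tiles both lie over the common span, these tiles have disjoint vertical ranges.

*(b)* Remove the lowest and the highest pair of each type, and call them *guards*. There are at most $4M_0$ of them.

*(c)* Group the remaining pairs by tile and span. There are at most $h\beta/\lambda$ groups. Let $k=6dw/\sigma$. From each group remove the $k$ pairs with least $a$ and the $k$ pairs with greatest $a'$, or all pairs if there are too few. By (6), the number removed is at most
$$2kh\beta/\lambda=12\,h\,d\,D^2\lesssim\Lambda^{1/3}M_0 .$$

For large $\Lambda$, at least $M/(64\ell^2)$ pairs survive. Let $\mu$ be admissible, with $|\phi|\le\theta$ at the points of all guards. We claim that every survivor, with tile $I\times J$, satisfies
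$$U(a,a';y)\approx U(a,a';y')\qquad\text{for all }y<y'\text{ in }B_2\cap J.\tag{10}$$

First take any smooth pair $f$ in the survivor's group, with abscissae $a_f<a'_f$. Its guards lie below and above $J$. By (8) and Lemma 4.1, $U([a_f]_w,[a'_f]_w;\cdot)\approx0$ on $B_2\cap J$. The tile has $\bar\mu$-mass at most $\theta$, so
$$\mu\big(([a_f]_w,[a'_f]_w]\times(y,y']\big)\lesssim\theta.\tag{11}$$

By Lemma 4.2 and (a), fewer than $4dw/\sigma$ pairs of the group are not smooth. So some smooth pair $f$ removed in (c) has $[a_f]_w\le a$. Fewer than $2d$ pairs have their right point in the block of $q'$, and $k\ge4dw/\sigma+2d$. So some smooth pair $f'$ removed in (c) has $[a'_{f'}]_w>a'$.

The rounded intervals of $f$ and $f'$ both start in the left half of the span and end in its right half. Together they therefore cover $(a,a']$. By (11), $\mu((a,a']\times(y,y'])\lesssim\theta$. This rectangle has $\bar\mu$-mass at most $\theta$, which proves (10).

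**Step 5: A Short Cycle.** Regard each survivor as an edge between its two column classes. There are $\lesssim M_0$ vertices, so for large $\Lambda$ fact (G2) gives a cycle of length $\mathcal O(\ell)$. It lies in one tile $I\times J$. Fix $y\in B_2\cap J$. By the common row class and (10), each pair on the cycle satisfies
$$\phi(q')-\phi(q)\approx U(a,a';b)\approx\phi(a',y)-\phi(a,y).$$
Sum around the cycle, with signs given by the direction of traversal. By Lemma 5.2(1), the right-hand sides telescope up to an error $\lesssim\theta$. Thus
$$\sum\pm\big(\phi(q')-\phi(q)\big)\approx0 .$$
The points in this sum are distinct, and none belongs to a guard. So each of them is bounded by the rest of $Z$, a contradiction. ∎

### 6.2 Building the Certificate

**Lemma 6.2.** *There is $Z^*\subseteq S$ with $|Z^*|\lesssim M_0$ such that every admissible $\mu$ with $|\phi|\le\theta$ on $Z^*$ has $|\phi|\le\ell^{c_0}\theta$ on $S$.*

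*Proof.* Fix $s$, and let $S'\subseteq S$ have at least $2M$ points. In any $2M$-subset $Y\subseteq S'$, fewer than $M$ points $q$ fail to be bounded by $Y\setminus\{q\}$. Otherwise $M$ such points would contradict Lemma 6.1.

Draw $Y$ uniformly, then draw $q\in Y$ uniformly, and put $Z=Y\setminus\{q\}$. Then $Z$ bounds $q$ with probability at least $1/2$. Given $Z$, the point $q$ is uniform on $S'\setminus Z$. So some $Z$ bounds at least half of $S'\setminus Z$.

Start with $S'=S$. Add such a $Z$ to $Z^*$, delete from $S'$ both $Z$ and the points it bounds, and repeat. When fewer than $2M$ points remain, add them all. Since $|S|\le\theta^{-2}$, there are at most $2\ell+1$ rounds. Do this for both signs. ∎

*Proof of Theorem 3.4.* First assume (2). Add to $n_{\rm test}$ a weight $\theta^{-2}$ at each point of $Z^*$ and at both points of each witness. Call the result $n$. The added points lie in $S$, and by (5) and Lemma 6.2 there are $\lesssim M_0$ of them. Hence
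$$\mathrm{cost}_\theta(n)\lesssim D^{56}+M_0/\theta\lesssim\theta^{-56/25}.$$
If $\|\phi\|_n\le1$, then $\mu$ is admissible and $|\phi|\le\theta$ on $Z^*$. So $|\phi|\le\ell^{c_0}\theta$ on $S$.

Now let $S$ be arbitrary. For $x\in\mathcal G$, let $x^-$ and $x^+$ be the coordinatewise least and greatest grid points in the dyadic square of side $\theta$ containing $x$. Each of the sets $S^\pm=\{x^\pm:x\in S\}$ satisfies (2). Let $n$ be the sum of their weights. By (1) and the monotonicity of $F$,
$$\phi(x^-)-6\theta\le\phi(x)\le\phi(x^+)+6\theta .$$
So $n$ is an $\eta$-certificate for $S$ whenever $(\ell^{c_0}+6)\theta\le\eta$. Take the least $D$ with this property. Then $\ell=\mathcal O(\log(2/\eta))$ and $\eta\lesssim\theta$. Finally,
$$\eta+\rho(x,S)\le(1+\eta/\theta)\big(\theta+\rho(x,S^\pm)\big),$$
so $\mathrm{cost}_\eta(n)\lesssim\eta^{-56/25}$. ∎

## 7 From Certificates to Regret

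### 7.1 Trading Regret for Information

We return to the original coordinates and write $\bar r=g\bar F$.

**Lemma 7.1.** *Let $\epsilon\le1$ be a power of two. There is $\Gamma=\widetilde{\mathcal O}(\epsilon^{-56/25})$, depending only on $\epsilon$ and at least $2$, with the following property. For every $\bar\mu$ there is a distribution $p^*$ on $\mathcal G$ such that, for all $\mu$ and all $z\in\mathcal G$,*
$$g(z)F(z)-\mathbb E_{x\sim p^*}[\bar r(x)]\le2\epsilon+\Gamma\,\mathbb E_{x\sim p^*}[\phi(x)^2].$$

*Proof.* Let $\Delta(x)=\max_{\mathcal G}\bar r-\bar r(x)\in[0,2]$. For $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$, let $n_\eta$ be the $\eta$-certificate of Theorem 3.4 for $S_\eta=\{x:\Delta(x)\le2\eta\}$. Put $\omega=\sum_\eta\eta\,n_\eta$.

By (1), $\Delta(x)+\epsilon\le6(\eta+\rho(x,S_\eta))$. Hence, for a suitable $\Gamma$ of the stated size,
$$\sum_x\omega(x)(\Delta(x)+\epsilon)\le6\sum_\eta\eta\,\mathrm{cost}_\eta(n_\eta)\le\Gamma\epsilon .$$
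So $\omega/\Gamma$ has total mass at most $1$. Complete it to a distribution $p^*$ by placing the remaining mass on a maximizer of $\bar r$. Then $\mathbb E_{p^*}\Delta\le\epsilon$.

Take the least $\eta$ with $z\in S_\eta$. Then $\eta\le\Delta(z)+\epsilon$. Let $K=\max\{1,\|\phi\|_{n_\eta}\}$, and apply the certificate to the distribution $\bar\mu+(\mu-\bar\mu)/K$. This gives
$$|\phi(z)|\le\eta K\le\eta+\eta\|\phi\|^2_{n_\eta}\le\Delta(z)+\epsilon+\Gamma\,\mathbb E_{p^*}\phi^2 .$$
The claim follows from $g(z)F(z)\le\bar r(z)+|\phi(z)|$ and $\mathbb E_{p^*}\Delta\le\epsilon$. ∎

### 7.2 An Exploration-by-Optimization Approach

Let $\zeta=\epsilon/\Gamma$, and let $\mathcal P$ be the set of distributions on $\mathcal G$ with all entries at least $\zeta/N$. A *plan* consists of a sampling distribution $p\in\mathcal P$ and an update $\pi_{x,o}\in\mathcal P$ for each $x\in\mathcal G$ and $o\in\{0,1\}$.

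Write $r^\xi(x)=g(x)\mathbb I(\xi\le x)$. Given $\pi\in\mathcal P$, the *value* of a plan is the maximum over $z,\xi\in\mathcal G$ of
$$\sum_xp(x)\left[r^\xi(z)-r^\xi(x)+2\Gamma\left(\sqrt{\frac{\pi(z)}{\pi_{x,\mathbb I(\xi\le x)}(z)}}-1\right)\right].\tag{12}$$

**Algorithm 1.** Let $\pi^1$ be uniform on $\mathcal G$. For $t=1,\dots,T$:

1. Compute a plan of value at most $6\epsilon$ for $\pi=\pi^t$.
2. Draw $x_t$ from its sampling distribution $p_t$, and observe $o_t=\mathbb I(X_t\le x_t)$.
3. Set $\pi^{t+1}=\pi_{x_t,o_t}$.

The algorithm never constructs a certificate. Certificates serve only to show that line 1 is feasible. The next theorem is proved in Appendix A.

**Theorem 7.2.** *Line 1 is always feasible and takes time polynomial in $N$ and $1/\epsilon$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{z\in\mathcal G}\sum_{t=1}^T\big(r_t(z)-r_t(x_t)\big)\le6\epsilon T+2\Gamma\ln\frac{2N^{3/2}}\delta+\sqrt{2T\ln\frac2\delta}.$$

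## 8 Putting Everything Together

*Proof of Theorem 3.1.* Run Algorithm 1 with $\epsilon$ equal to the largest power of two not exceeding $T^{-25/81}$. Then $\epsilon T\le T^{56/81}$, and $\Gamma=\widetilde{\mathcal O}(T^{56/81})$ by Lemma 7.1. Theorem 7.2 bounds the running time and the regret on $\mathcal G$, and discretization adds at most $2$. For the bound in expectation, take $\delta=1/(2T)$ and use $\mathrm{Reg}_T\le2T$. ∎

Corollary 3.2 follows from Section 2.1.

## A Proof of Theorem 7.2

The argument adapts [FRSS22] to our setting.

**Convexity.** Use the variables $p(x)$ and $y_{x,o}(z)=p(x)\pi_{x,o}(z)$. Plans then form an explicit polytope on which every variable is at least $(\zeta/N)^2$. Expression (12) is convex there, because $p^{3/2}y^{-1/2}$ is the perspective of $y^{-1/2}$. Its gradient is bounded by a polynomial in $N$ and $1/\epsilon$. So the projected subgradient method minimizes the value to within $\epsilon$ in polynomial time.

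**Feasibility.** We show that the minimum value is at most $5\epsilon$. By the minimax theorem, it suffices to fix a law $\nu$ of $(z,\xi)$ and find a plan for which the $\nu$-average of (12) is at most $5\epsilon$.

Let $m$ be the law of $z$, and take the law of $\xi$ as the reference $\bar\mu$. Let $F_z$ be the CDF of $\xi$ given $z$, and put $\phi_z=F_z-\bar F$.

Fix $x$, and let $o=\mathbb I(\xi\le x)$. Write $\bar P$ for the law of $o$ and $P_z$ for its law given $z$. Write $m_{x,o}$ for the law of $z$ given $o$, chosen arbitrarily if $\bar P(o)=0$. The affinity $c_z=\sum_o\sqrt{P_z(o)\bar P(o)}$ satisfies $c_z^2\le1-\phi_z(x)^2$. Indeed, write $F_z(x)=\cos^2u$ and $\bar F(x)=\cos^2v$ with $u,v\in[0,\pi/2]$. Then $c_z=\cos(u-v)$ and $|\phi_z(x)|\le|\sin(u-v)|$.

By Bayes' rule and Cauchy–Schwarz,
$$\mathbb E_\nu\sqrt{\frac{\pi(z)}{m_{x,o}(z)}}=\sum_z\sqrt{\pi(z)m(z)}\,c_z\le\sqrt{1-\mathbb E_m\phi_z(x)^2}\le1-\tfrac12\mathbb E_m\phi_z(x)^2 .$$
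Choose $\pi_{x,o}=(1-\zeta)m_{x,o}+\zeta/N$. Since $\zeta\le1/2$, we have $(1-\zeta)^{-1/2}\le1+\zeta$. So the $\nu$-average of the bracket in (12) is at most $H(x)+2\Gamma\zeta$, where
$$H(x)=\mathbb E_{z\sim m}\big[g(z)F_z(z)-\bar r(x)-\Gamma\phi_z(x)^2\big]\le2 .$$
Lemma 7.1 gives $\mathbb E_{p^*}H\le2\epsilon$. With $p=(1-\zeta)p^*+\zeta/N$, the average of (12) is at most $2\epsilon+2\zeta+2\Gamma\zeta\le5\epsilon$.

**Regret.** Fix $z\in\mathcal G$, and let $G_t=r_t(z)-\mathbb E_{x\sim p_t}r_t(x)-6\epsilon$. Condition on the past and on $X_t$. Line 1 with $\xi=X_t$ gives
$$\mathbb E\sqrt{\pi^t(z)/\pi^{t+1}(z)}\le1-\frac{G_t}{2\Gamma}\le e^{-G_t/(2\Gamma)} .$$
Hence $\sqrt{\pi^1(z)/\pi^{t+1}(z)}\,\exp\big(\sum_{i\le t}G_i/(2\Gamma)\big)$ is a nonnegative supermartingale starting at $1$. Its first factor is at least $N^{-1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $z$ has $\sum_tG_t\le2\Gamma\ln(2N^{3/2}/\delta)$.

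By Azuma–Hoeffding, with probability at least $1-\delta/2$,
$$\sum_t\big(\mathbb E_{x\sim p_t}r_t(x)-r_t(x_t)\big)\le\sqrt{2T\ln(2/\delta)} .$$
Adding the two bounds proves the theorem. ∎
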